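# SHARP INTEGRABILITY REQUIREMENTS IN SECOND-ORDER CONDITIONS FOR OPTIMAL CONTROL OF STATIC ELASTOPLASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known second-order sufficient conditions for the control of static elastoplasticity with linear kinematic hardening by $L^2$-tractions require additional integrability of the adjoint stress. We show how far this requirement can be lowered. At a control whose stress stays uniformly below the yield limit, stationarity, a coercive Hessian and an adjoint stress in $L^\eta$, $2\le\eta<\infty$, imply local optimality for all $C^2$-objectives if and only if all linear elastic stress deviators lie in weak $L^p$, where $2/p+1/\eta=1$. Consequently, no exponent $\eta<3$ suffices for any three-dimensional body. For a plane, homogeneous, isotropic L-shaped body clamped along one re-entrant edge, such stationary points of the quadratic tracking functional are local minimizers for all targets if and only if Poisson's ratio is less than $1/3$.

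**Mathematics Subject Classification.** 49K20, 74C05, 74G70, 35B65.

**Keywords and phrases.** Second-order sufficient conditions, elastoplasticity, small-scale yielding, counterexamples.

## 1. INTRODUCTION

This paper examines how far the second-order sufficient conditions of Betz and Meyer [3] for optimal control of static elastoplasticity can be improved. Besides an optimality system and a coercive Hessian, their Theorems 4.6 and 4.12 require a back stress in $L^s$, and an adjoint stress and multipliers in $L^\eta$, where
$$\frac1s+\frac1\eta+\frac2p<1 .$$
Here $p\in(2,2d/(d-1)]$ is an exponent for which the control-to-state map is Lipschitz continuous into $W^{1,p}$. In dimension $d=3$ this forces $\eta>3$, whereas first-order theory only provides $\eta=2$. The discrepancy is pointed out in [3, Rem. 4.8].

The analysis of [3], see also [2], adapts that of Kunisch and Wachsmuth [14] for the obstacle problem. For the latter problem, Christof and Wachsmuth [5] weakened the sign conditions on the dual variables and showed by examples that they cannot simply be omitted. In [4] they proved directional differentiability for static elastoplasticity without additional regularity. Second-order conditions are also available for a regularized plasticity model [15] and for quasilinear equations with a coefficient that is a nonsmooth function of the state [6]. To our knowledge, it has not been decided whether the conditions of [3] need any additional integrability at all.

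We show that they do, even at *strictly elastic* controls, whose stress stays uniformly below the yield limit. At such a control the yield condition is inactive and the sign conditions hold trivially. Our main results are the following.

1. For every body satisfying Assumption 1.1, we characterize the exponents $\eta\in[2,\infty)$ that suffice at a strictly elastic control (Theorem 4.2). The criterion involves only linear elasticity. When it fails, local optimality fails for a residual set of adjoint states.
2. In three dimensions no $\eta<3$ suffices, however smooth the body is. For a spherical shell with strong hardening, $\eta=3$ suffices at all stationary points (Corollary 4.6). The second statement follows from a version of the theorems of [3] that allows $1/\eta+2/p=1$ and has no condition on the back stress (Theorem 4.5).
3. The failure occurs for the usual tracking functional with a bounded target. On a homogeneous isotropic L-shaped body clamped along one re-entrant edge, it occurs at strictly elastic controls exactly when Poisson's ratio is at least $1/3$ (Theorem 5.1).

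The characterizations concern strictly elastic controls. At stationary points with a plastic zone we prove only the sufficient condition of Theorem 4.5.

The mechanism is known in fracture mechanics as small-scale yielding [17]. Near a plane stress singularity $r^{\alpha-1}$, a load increment of size $t$ should create a plastic zone of area $t^{2/(1-\alpha)}$. An equally singular adjoint stress has size $1/t$ there. One therefore expects a term of order $t^{(1+\alpha)/(1-\alpha)}$ in the objective, which dominates the Hessian if $\alpha<1/3$. We justify this by energy estimates that hold for all hardening moduli.

Section 2 collects preliminary material, and Section 3 contains the estimates for the plastic zone. They are applied to second-order conditions in Section 4 and to the L-shaped body in Section 5.

### Notation

We write $\mathbb S$ for the symmetric $d\times d$ matrices, $|\cdot|$ for the Frobenius norm, $\sigma^D$ for the deviator of $\sigma$, and $\varepsilon(u)$ for the symmetric gradient. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$, and $(\cdot,\cdot)$ is the scalar product of $L^2(\Omega)$. The weak space $L^{p,\infty}$ is defined by
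$$\|f\|_{p,\infty}^p:=\sup_{\Lambda>0}\Lambda^p|\{|f|>\Lambda\}|<\infty.$$
The space $W_D^{1,r}$ of fields in $W^{1,r}(\Omega;\mathbb R^d)$ vanishing on $\Gamma_D$ is normed by $\|\nabla\cdot\|_r$. We set $V:=W_D^{1,2}$ and $U:=L^2(\Gamma_N;\mathbb R^d)$, with trace operator $\tau_N:V\to U$. The positive constant $c$ may change from line to line.

### Statement of the optimal control problem

Given a traction $g\in U$, the displacement $u\in V$ and the square integrable stress $\sigma$, back stress $\chi$, plastic strain $\pi$ and plastic multiplier $\lambda$ solve
$$\sigma=\mathbb C(\varepsilon(u)-\pi),\qquad \chi=-\mathbb H\pi,\qquad \pi=\lambda\xi,\qquad \xi:=\sigma^D+\chi^D,\tag{1.1a}$$
$$(\sigma,\varepsilon(v))=(g,v)_U\quad\text{for all }v\in V,\tag{1.1b}$$
$$0\le\lambda\perp\phi:=\tfrac12(|\xi|^2-\sigma_0^2)\le0\quad\text{a.e. in }\Omega.\tag{1.1c}$$
This is system (2.1) of [3] written in components. An *objective* is a twice continuously Fréchet differentiable function $J:V\times U\to\mathbb R$. We consider the problem
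$$\text{Minimize}\quad F(g):=J(u(g),g),\qquad g\in U.\tag{P}$$

### Standing assumption

A *body* is a set of data with the following properties, which are those of [3, Assumption 1.2].

**Assumption 1.1.**

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. Its boundary $\Gamma$ splits into a nonempty relatively open part $\Gamma_N$ and a closed part $\Gamma_D$ of positive measure. The set $\Omega\cup\Gamma_N$ is Gröger regular [10].
2. $\sigma_0>0$ is constant.
3. $\mathbb C,\mathbb H\in L^\infty(\Omega;\mathcal L(\mathbb S))$ are symmetric and uniformly coercive. The coercivity constant of $\mathbb H$ is denoted by $k_1$.

## 2. KNOWN AND PRELIMINARY RESULTS

Let $a(u,v):=(\mathbb C\varepsilon(u),\varepsilon(v))$. For $h\in U$ we define the linear elastic displacement $Eh\in V$ and its stress $s_h$ by
$$a(Eh,v)=(h,v)_U\quad\text{for all }v\in V,\qquad s_h:=\mathbb C\varepsilon(Eh).$$

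**Proposition 2.1** ([3, Sect. 2], [12, Thm. 1.1]). *System (1.1) is uniquely solvable. Relations (1.1a) and (1.1c) determine $\sigma=b(x,\varepsilon(u))$, where $b$ is measurable in $x$ and uniformly Lipschitz continuous and strongly monotone in the strain. There is $q>2$ such that both $E$ and $g\mapsto u(g)$ are Lipschitz continuous from $U$ to $W^{1,q}_D$.*

Note that (1.1) implies $\lambda=|\pi|/\sigma_0$ and $\xi:\pi=\sigma_0|\pi|$.

**Lemma 2.2.** *For a.e. $x$, the quantities $\sigma,\pi,\xi,\lambda$ are directionally differentiable functions of the strain $e\in\mathbb S$, and*
$$k_1|\pi_1-\pi_2|\le|\mathbb C(e_1-e_2)|,\qquad |\xi_1-\xi_2|+|\lambda_1-\lambda_2|\le c|e_1-e_2|.\tag{2.1}$$

*Proof.* We have $(\xi_1-\xi_2):(\pi_1-\pi_2)\ge0$. Inserting (1.1a) gives the first estimate. The second follows from it, from (1.1a), and from $\lambda=|\pi|/\sigma_0$.

The pair $(\sigma,\chi)$ is the projection of $(\mathbb Ce,0)$ onto $\{\phi\le0\}\subset\mathbb S^2$ in the scalar product induced by $(\mathbb C^{-1},\mathbb H^{-1})$. This convex set has a smooth boundary, so the projection is directionally differentiable. The chain rule covers $\pi$, $\xi$ and $\lambda$. □

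From now on a bar marks the state of a fixed control $\bar g$. The next lemma is essentially contained in [4, Sect. 5.1].

**Lemma 2.3.** *Let $t_n\searrow0$ and $h_n\rightharpoonup h$ in $U$, and let $(u_n,\xi_n,\lambda_n)$ belong to $\bar g+t_nh_n$. Then $(u_n-\bar u,\xi_n-\bar\xi,\lambda_n-\bar\lambda)/t_n$ converges in $V\times L^2\times L^2$ to a limit $(u_h',\xi_h',\lambda_h')$ that depends only on $h$. The sequence $(u_{h_n}',\xi_{h_n}',\lambda_{h_n}')$ has the same limit.*

*Proof.* Put $\bar e:=\varepsilon(\bar u)$. The directional derivative $b'(\bar e;\cdot)$ is again Lipschitz continuous and strongly monotone. Hence there is a unique $u_h'\in V$ with $(b'(\bar e;\varepsilon(u_h')),\varepsilon(v))=(h,v)_U$ for all $v\in V$. With $e':=\varepsilon(u'_h)$, strong monotonicity gives
$$\|u_n-\bar u-t_nu_h'\|_V\le c\|b(\bar e+t_ne')-b(\bar e)-t_nb'(\bar e;e')\|_2+ct_n\|\tau_N^*(h_n-h)\|_{V'}.$$
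This is $o(t_n)$ by dominated convergence and the compactness of $\tau_N^*$. Likewise $\|u_{h_n}'-u_h'\|_V\le c\|\tau_N^*(h_n-h)\|_{V'}\to0$. Lemma 2.2 and dominated convergence transfer both statements to $\xi$ and $\lambda$. □

These derivatives are the ones described by system (3.4) of [3].

**Definition 2.4** ([3, (4.8)]). A control $\bar g$ is *stationary* if there are $\bar w\in V$, an adjoint stress $\bar\Upsilon=(\bar\Upsilon_1,\bar\Upsilon_2)\in L^2(\Omega;\mathbb S^2)$, multipliers $\bar\mu,\bar\theta\in L^2(\Omega)$ and $\tau>0$ such that, with $\bar\zeta:=\bar\Upsilon_1^D+\bar\Upsilon_2^D$,
$$\mathbb C^{-1}\bar\Upsilon_1-\varepsilon(\bar w)=\mathbb H^{-1}\bar\Upsilon_2=-\bar\lambda\bar\zeta-\bar\theta\bar\xi,\tag{2.2a}$$
$$(\bar\Upsilon_1,\varepsilon(\cdot))=\partial_uJ(\bar u,\bar g),\qquad \tau_N\bar w+\partial_gJ(\bar u,\bar g)=0,\tag{2.2b}$$
$$\bar\mu=\bar\xi:\bar\zeta,\qquad\bar\mu\bar\lambda=0,\qquad\bar\theta\bar\phi=0,\tag{2.2c}$$
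$$\bar\mu\ge0\ \text{ on }\{\bar\phi\ge-\tau\},\qquad\bar\theta\ge0\ \text{ on }\{\bar\lambda\le\tau\}.\tag{2.2d}$$

The Hessian of the Lagrangian of [3], evaluated at the directional derivative, is
$$Q(h):=J''(\bar u,\bar g)(u_h',h)^2+I(h),\qquad I(h):=\int_\Omega\big(2\lambda_h'\,\xi_h':\bar\zeta+\bar\theta|\xi_h'|^2\big)\,dx .$$
The second-order condition of [3, Thm. 4.6] requires, for some $\alpha_0>0$,
$$Q(h)\ge\alpha_0\|h\|_U^2\quad\text{for all }h\in U.\tag{SSC}$$
*Quadratic growth* means that $F(\bar g+h)\ge F(\bar g)+c_0\|h\|_U^2$ for some $c_0>0$ and all small $h\in U$.

**Definition 2.5.** A control $\bar g$ is *strictly elastic* if $\delta:=\sigma_0-\|s_{\bar g}^D\|_\infty>0$.

The control $\bar g=0$ is strictly elastic for every body. At a strictly elastic control we have $\bar u=E\bar g$, $\bar\sigma=s_{\bar g}$, $\bar\lambda=0$, $\bar\chi=0$, $u'_h=Eh$ and $\lambda_h'=0$. System (2.2) then forces $\bar\theta=0$ and $\bar\Upsilon=(\mathbb C\varepsilon(\bar w),0)$, and (2.2d) holds for small $\tau$. Thus stationarity reduces to
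$$a(\bar w,\cdot)=\partial_uJ(\bar u,\bar g),\qquad\tau_N\bar w+\partial_gJ(\bar u,\bar g)=0,\tag{2.3}$$
and $Q(h)=J''(\bar u,\bar g)(Eh,h)^2$. By Korn's inequality, $\bar\Upsilon\in L^\eta$ is equivalent to $\bar w\in W_D^{1,\eta}$ for $2\le\eta<\infty$.

## 3. SMALL-SCALE YIELDING

In this section $\bar g$ is strictly elastic, and $u_h,\sigma_h,\chi_h,\xi_h,\pi_h$ belong to the control $\bar g+h$. We first estimate the plastic strain from both sides in terms of the linear elastic stress.

**Lemma 3.1.** *For $h\in U$, the remainder $r_h:=u_h-\bar u-Eh$ and the plastic strain satisfy*
$$a(r_h,w)=(\mathbb C\varepsilon(w),\pi_h)\ \text{ for all }w\in V,\qquad\|r_h\|_V\le c\|\pi_h\|_2,\tag{3.1}$$
$$\delta\|\pi_h\|_1+k_1\|\pi_h\|_2^2\le(s_h,\pi_h),\tag{3.2}$$
$$|\{|s_h^D|>3\sigma_0\}|\le c\|\pi_h\|_2^2,\tag{3.3}$$
$$\|\pi_h\|_1+\|\pi_h\|_2^2\le c\int_{\{|s_h^D|>\delta/2\}}|s_h^D|^2\,dx.\tag{3.4}$$

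*Proof.* The residual stress $\rho:=\sigma_h-\bar\sigma-s_h=\mathbb C(\varepsilon(r_h)-\pi_h)$ is orthogonal to $\varepsilon(V)$ by (1.1b). This gives (3.1), and also
$$(\rho,\pi_h)=-(\rho,\mathbb C^{-1}\rho)\le0,\qquad\|\rho\|_2\le c\|\pi_h\|_2.$$
Since $\pi_h$ is trace-free,
$$\sigma_0\|\pi_h\|_1=(\xi_h,\pi_h)=(\bar\sigma^D,\pi_h)+(s_h,\pi_h)+(\rho,\pi_h)-(\mathbb H\pi_h,\pi_h).$$
As $|\bar\sigma^D|\le\sigma_0-\delta$, we obtain (3.2).

Next, $s_h^D=\xi_h-\bar\sigma^D-(\rho+\chi_h)^D$. Hence $|\rho+\chi_h|>\sigma_0$ wherever $|s_h^D|>3\sigma_0$, and Chebyshev's inequality yields (3.3).

Finally, let $X^2$ be the integral in (3.4). Then $(s_h,\pi_h)\le\frac\delta2\|\pi_h\|_1+X\|\pi_h\|_2$, so (3.4) follows from (3.2) and Young's inequality. □

For $p>2$ we consider the following property of the body, which involves neither $\mathbb H$ nor $\sigma_0$:
$$s_h^D\in L^{p,\infty}\quad\text{for every }h\in U.\tag{E$_p$}$$

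**Corollary 3.2.** *If $(\mathrm E_p)$ holds, then $\|\pi_h\|_1+\|\pi_h\|_2^2\le c\|h\|_U^p$. For every body, $\|\pi_h\|_1+\|\pi_h\|_2^2=o(\|h\|_U^2)$ as $h\to0$.*

*Proof.* With an equivalent norm, $L^{p,\infty}$ is a Banach space embedded in $L^2$. The closed graph theorem therefore gives $\|s_h^D\|_{p,\infty}\le c\|h\|_U$. The integral in (3.4) is at most $c\|s_h^D\|_{p,\infty}^p$ by the layer cake formula. The second assertion follows because $(\mathrm E_q)$ holds for the exponent $q>2$ of Proposition 2.1. □

The main result of this section is a converse. It recovers the integrability of the elastic stress from a quadratic bound on the effect of yielding.

**Theorem 3.3.** *Let $2\le\eta<\infty$, $p:=2\eta/(\eta-1)$ and $h\in U$. Suppose that there are $C,t_0>0$ with*
$$(\mathbb C\varepsilon(w),\pi_{th})\le Ct^2\|\nabla w\|_\eta\tag{3.5}$$
*for all $t\in(0,t_0]$ and all Lipschitz continuous $w\in V$. Then $s_h^D\in L^{p,\infty}$.*

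*Proof.* Put $v:=Eh$ and $f:=|s_h^D|+\|h\|_U$. Note that $2<p\le4$. By Proposition 2.1 we can fix $q\in(2,p]$ with $f\in L^q$. For $n\in\mathbb N$ define
$$W_n(\Lambda):=\Lambda^q\min\{\Lambda,n\}^{p-q},\qquad N_n:=\sup_{\Lambda>0}W_n(\Lambda)\,|\{f>\Lambda\}|.$$
The numbers $N_n$ are finite and increase to $\|f\|_{p,\infty}^p$. We assume that $N_n\to\infty$ and derive a contradiction. All constants below are independent of $n$.

*Truncation of the elastic solution:*

Lemmas A.2 and A.3 provide Lipschitz fields $v_\Lambda\in V$ with $\|\nabla v_\Lambda\|_\infty\le c\Lambda$ and
$$\|\nabla(v-v_\Lambda)\|_2^2\le c\Lambda^2\sum_{j\in\mathbb Z}\min\{2^{2j},2^{5j}\}\,|\{f>2^j\Lambda\}|.$$
We have $W_n(\kappa\Lambda)\ge\min\{\kappa^q,\kappa^4\}W_n(\Lambda)$ for all $\kappa>0$. Since $q>2$, the sum is dominated by two geometric series, and
$$\|\nabla(v-v_\Lambda)\|_2^2\le cN_n\Lambda^2/W_n(\Lambda)\quad\text{for all }\Lambda>0.\tag{3.6}$$

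*Choice of the load:*

Choose $\Lambda_n$ such that $m:=|\{f>\Lambda_n\}|$ satisfies
$$N_n\le2mW_n(\Lambda_n)\le2m\Lambda_n^p.\tag{3.7}$$
As $m\le|\Omega|$, we have $\Lambda_n\to\infty$. Put $t:=6\sigma_0/\Lambda_n$. For large $n$ we have $t\le t_0$ and $\Lambda_n\ge2\|h\|_U$. Then $f>\Lambda_n$ implies $|s_{th}^D|>3\sigma_0$, so (3.3) gives
$$0<m\le c\|\pi_{th}\|_2^2.\tag{3.8}$$
For $K\ge1$, (3.6) and (3.7) yield
$$t^2\|\nabla(v-v_{K\Lambda_n})\|_2^2\le cK^{2-q}m,\qquad t^2\|\nabla(v-v_{\Lambda_n/K})\|_2^2\le cK^2m,\tag{3.9}$$
with $c$ independent of $K$.

*Choice of the test function:*

Let $w:=t(v_{K\Lambda_n}-v_{\Lambda_n/K})$, so that $w=tv-tv_{\Lambda_n/K}-t(v-v_{K\Lambda_n})$. We estimate the contribution of the first term by (3.2), that of the second by $t\|\nabla v_{\Lambda_n/K}\|_\infty\le c/K$, and that of the third by (3.9) and (3.8). The result is
$$(\mathbb C\varepsilon(w),\pi_{th})\ge(\delta-c/K)\|\pi_{th}\|_1+(k_1-cK^{1-q/2})\|\pi_{th}\|_2^2 .$$
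Fix $K$, independently of $n$, so large that both coefficients are positive. Then $m\le c(\mathbb C\varepsilon(w),\pi_{th})$ by (3.8).

Moreover, $\|\nabla w\|_\infty\le c$, and $\|\nabla w\|_2^2\le cm$ by (3.9). Hence $\|\nabla w\|_\eta\le cm^{1/\eta}$. Now (3.5) gives $m^{1-1/\eta}\le ct^2$, that is, $m\le c\Lambda_n^{-p}$. By (3.7) the sequence $N_n$ is bounded, a contradiction. □

## 4. SECOND-ORDER SUFFICIENT OPTIMALITY CONDITIONS

We begin by isolating the term of the objective that the Hessian misses.

**Lemma 4.1.** *If $\bar g$ is strictly elastic and stationary, then*
$$F(\bar g+h)=F(\bar g)+\tfrac12Q(h)+(\mathbb C\varepsilon(\bar w),\pi_h)+o(\|h\|_U^2).\tag{4.1}$$

*Proof.* We have $u_h-\bar u=Eh+r_h$, where $\|r_h\|_V=o(\|h\|_U)$ by (3.1) and Corollary 3.2. So the second-order term in the Taylor expansion of $J$ is $\frac12Q(h)+o(\|h\|_U^2)$. By (2.3), the first-order term is
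$$a(\bar w,Eh+r_h)-(\bar w,h)_U=a(\bar w,r_h).$$
It remains to apply (3.1). □

**Theorem 4.2.** *Let $\bar g$ be strictly elastic, let $2\le\eta<\infty$, and define $p$ by $2/p+1/\eta=1$. The following statements are equivalent.*

*(a) The control $\bar g$ is a local minimizer of (P) for every objective for which it is stationary with $\bar\Upsilon\in L^\eta$ and satisfies (SSC).*

*(b) The body has property $(\mathrm E_p)$.*

*If (b) holds, quadratic growth holds in (a). If $s_h^D\notin L^{p,\infty}$ for some $h\in U$, there is a dense $G_\delta$-set $\mathcal W\subset W_D^{1,\eta}$ such that*
$$\liminf_{t\searrow0}\frac{F(\bar g+th)-F(\bar g)}{t^2}=-\infty\tag{4.2}$$
*for every objective for which $\bar g$ is stationary with $\bar w\in\mathcal W$.*

*Proof.* Assume (b). The exponent conjugate to $\eta$ is $p/2\in(1,2]$. By Corollary 3.2,
$$\|\pi_h\|_{p/2}^{p/2}\le\|\pi_h\|_1+\|\pi_h\|_2^2\le c\|h\|_U^p.$$
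Given $\epsilon>0$, split $\mathbb C\varepsilon(\bar w)$ into a bounded function and a function of $L^\eta$-norm at most $\epsilon$. This gives
$$|(\mathbb C\varepsilon(\bar w),\pi_h)|\le c_\epsilon\|h\|_U^p+c\epsilon\|h\|_U^2.$$
The left-hand side is therefore $o(\|h\|_U^2)$. Quadratic growth follows from (4.1) and (SSC).

Now let $s_h^D\notin L^{p,\infty}$, and consider the closed sets
$$\mathcal F_n:=\{w\in W_D^{1,\eta}:(\mathbb C\varepsilon(w),\pi_{th})\ge-nt^2\text{ for all }t\in(0,1/n]\}.$$
Suppose that $\mathcal F_n$ contains a closed ball of radius $R>0$. By Lemma A.2 we may take its centre $w_0$ to be Lipschitz continuous. If $\|\nabla w\|_\eta\le R$, then $w_0-w\in\mathcal F_n$, and Corollary 3.2 gives
$$(\mathbb C\varepsilon(w),\pi_{th})\le nt^2+c\|\nabla w_0\|_\infty\|\pi_{th}\|_1\le ct^2\quad\text{for }0<t\le1/n.$$
By homogeneity this is (3.5), in contradiction to Theorem 3.3.

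By Baire's theorem, the complement $\mathcal W$ of $\bigcup_n\mathcal F_n$ is thus a dense $G_\delta$-set. For $\bar w\in\mathcal W$, (4.1) implies (4.2). Finally, every $\bar w\in\mathcal W$ solves (2.3) for the objective
$$J(u,g):=a(\bar w,u)-(\bar w,g)_U+\tfrac12\|g-\bar g\|_U^2,\tag{4.3}$$
which has $Q=\|\cdot\|_U^2$. Hence (a) fails. □

**Remark 4.3.** For $\bar g=0$, the example (4.3) has $\bar\chi=0$ and $\bar\mu=\bar\theta=0$. It satisfies every hypothesis of Theorems 4.6 and 4.12 in [3] except the integrability of $\bar\Upsilon$.

If the displacement is observed on $\Gamma_N$, the adjoint stress is itself one of the fields $s_h$. The critical exponent is then $3$ in both dimensions.

**Theorem 4.4.** *For a strictly elastic control $\bar g$, the following statements are equivalent.*

*(a) The control $\bar g$ is a local minimizer for every objective with $\partial_uJ(\bar u,\bar g)\in\tau_N^*U$ for which it is stationary and satisfies (SSC).*

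*(b) For every $h\in U$, $\Lambda^3|\{|s_h^D|>\Lambda\}|\to0$ as $\Lambda\to\infty$.*

*Proof.* Assume (b). By (2.3), $\bar w=E\tilde h$ for some $\tilde h\in U$. The integral of $|s_{\tilde h}^D|^2$ over $\{|s_{\tilde h}^D|>\Lambda\}$ is $o(1/\Lambda)$. We split $s_{\tilde h}^D$ at the height $\Lambda=\epsilon/\|h\|_U$ and use Corollary 3.2 with $p=3$. For each fixed $\epsilon>0$ this yields
$$|(s_{\tilde h},\pi_h)|\le c\epsilon\|h\|_U^2+o(\|h\|_U^{1/2})\,\|h\|_U^{3/2}.$$
So (a) follows from (4.1).

If (b) fails for $h$, then (3.2) and (3.3) provide $c_0>0$ and $t_n\searrow0$ with
$$(s_h,\pi_{t_nh})\ge\frac1{ct_n}\,|\{|s_h^D|>3\sigma_0/t_n\}|\ge c_0t_n^2.$$
Take the objective (4.3) with $\bar w=-K\,Eh$, where $Kc_0>\frac12\|h\|_U^2$. Then (4.1) gives $F(\bar g+t_nh)<F(\bar g)$ for large $n$. □

The relation $2/p+1/\eta=1$ also suffices in the presence of a plastic zone, provided that $p$ refers to the nonlinear problem. The proof follows the indirect argument of [3, 14], with (2.1) replacing the estimates that involve the back stress.

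**Theorem 4.5.** *Let $p>2$ be such that $g\mapsto u(g)$ is Lipschitz continuous from $U$ to $W_D^{1,p}$. Let $\bar g$ be stationary with $\bar\Upsilon\in L^{p/(p-2)}$. Then quadratic growth holds under either of the following conditions:*

*(i) (SSC) is satisfied;*

*(ii) $\partial_g^2J(\bar u,\bar g)$ is coercive, and $Q(h)>0$ for all $h\ne0$ with $J'(\bar u,\bar g)(u_h',h)=0$.*

*Proof.* Multiplying (2.2a) by $\bar\xi$ and using (2.2c) gives $\sigma_0^2\bar\theta=-\bar\xi:\mathbb H^{-1}\bar\Upsilon_2$. Hence $|\bar\mu|+|\bar\theta|\le c|\bar\Upsilon|$.

*The first-order term:*

Let $g\in U$, and let a hat denote the difference between the quantities belonging to $g$ and to $\bar g$. From (2.2) and (1.1) we obtain
$$\begin{aligned}J'(\bar u,\bar g)(\hat u,\hat g)&=(\bar\Upsilon_1,\varepsilon(\hat u))-(\hat\sigma,\varepsilon(\bar w))=(\bar\zeta,\hat\pi)-(\hat\xi,\bar\lambda\bar\zeta+\bar\theta\bar\xi)\\&=\int_\Omega\big(\hat\lambda\,\hat\xi:\bar\zeta+\tfrac12\bar\theta|\hat\xi|^2\big)\,dx+\int_\Omega(\lambda\bar\mu-\bar\theta\phi)\,dx.\end{aligned}\tag{4.4}$$
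The last step uses $\hat\pi=\hat\lambda\hat\xi+\hat\lambda\bar\xi+\bar\lambda\hat\xi$ and $\hat\phi=\bar\xi:\hat\xi+\frac12|\hat\xi|^2$.

Put $D:=|\hat\lambda|+\sigma_0|\hat\xi|$ and note that $|\hat\phi|\le\sigma_0|\hat\xi|$. Where $\lambda\bar\mu<0$, we have $\phi=0$ and $\bar\phi<-\tau$. Where $\bar\theta\phi>0$, we have $\lambda=0$ and $\bar\lambda>\tau$. In both cases $D>\tau$. Since $\lambda\bar\mu=\hat\lambda\bar\mu$ and $\bar\theta\phi=\bar\theta\hat\phi$, it follows that
$$\lambda\bar\mu-\bar\theta\phi\ge-c|\bar\Upsilon|\,D^2\,1_{\{D>\tau\}}.\tag{4.5}$$

*Passage to the limit:*

If quadratic growth fails, there are $g_n=\bar g+t_nh_n$ with $t_n\searrow0$, $\|h_n\|_U=1$, $h_n\rightharpoonup h$ and $F(g_n)\le F(\bar g)+t_n^2/n$. By (2.1), the functions $D_n/t_n$ are bounded in $L^p$. By Fatou's lemma, so are $\xi'_{h_n}$ and $\lambda_{h_n}'$.

A bounded sequence in $L^{p/2}$ that converges in measure converges weakly, and $\bar\Upsilon$ belongs to the dual of $L^{p/2}$. Together with Lemma 2.3, this has three consequences:

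- The integral of the right-hand side of (4.5) is $o(t_n^2)$, because $|\{D_n>\tau\}|\to0$.
- The first integral in (4.4) equals $\frac12t_n^2I(h)+o(t_n^2)$.
- $I(h_n)\to I(h)$.

Taylor expansion of $J$ now yields
$$t_n^2/n\ge F(g_n)-F(\bar g)\ge\tfrac12t_n^2Q(h_n)+o(t_n^2).\tag{4.6}$$
So $\limsup Q(h_n)\le0$, which contradicts (i).

Since $Q(h_n)$ is bounded, dividing (4.6) by $t_n$ shows $J'(\bar u,\bar g)(u_h',h)=0$. Furthermore,
$$Q(h_n)=Q(h)+\partial_g^2J(\bar u,\bar g)(h_n-h)^2+o(1).$$
Under (ii) we conclude that $h=0$ and $h_n\to0$, contrary to $\|h_n\|_U=1$. □

**Corollary 4.6.** *Let $d=3$.*

*(i) For every body, every strictly elastic control and every $\eta\in[2,3)$, statement (a) of Theorem 4.2 is false.*

*(ii) Let $\Omega=\{1<|x|<2\}$ and $\Gamma_D=\{|x|=1\}$, let $\mathbb C$ be constant and isotropic, and let $k_1$ be sufficiently large. Then quadratic growth holds at every stationary point that satisfies (SSC) and $\bar\Upsilon\in L^3$.*

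*Proof.* (i) We have to exclude $(\mathrm E_p)$ for $p>3$. Suppose it holds, and fix $r\in(3,p)$ with conjugate exponent $r'$. Lemma A.1 gives $s_h\in L^r$. Hence $|(h,v)_U|\le c_h\|\nabla v\|_{r'}$ for all $h\in U$ and $v\in V$. By the uniform boundedness principle, $\|v\|_U\le c\|\nabla v\|_{r'}$. For a bump of height one and radius $R$ centred on $\Gamma_N$, this reads $R\le cR^{2-3/r}$, which is false for small $R$.

(ii) Here $\Gamma_D$ and $\Gamma_N$ are different components of a smooth boundary. By classical elliptic regularity, $E:U\to W_D^{1,3}$ is bounded. So is the operator $\mathcal R:L^3\to W_D^{1,3}$ defined by $a(\mathcal R\pi,v)=(\mathbb C\pi,\varepsilon(v))$ for all $v\in V$. System (1.1) is equivalent to $u=Eg+\mathcal R\pi(\varepsilon(u))$. By (2.1), the right-hand side is a contraction in $W^{1,3}_D$ if $k_1$ is large. Hence Theorem 4.5 applies with $p=3$. □

## 5. A TRACKING PROBLEM ON AN L-SHAPED DOMAIN

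We now give an explicit example. Let
$$\Omega=(-1,1)^2\setminus\big([0,1]\times[-1,0]\big),\qquad\Gamma_D=[0,1]\times\{0\},\qquad\mathbb Ce=2\mu_Le+\lambda_L(\operatorname{tr}e)\,\mathrm{Id},$$
with constants $\lambda_L,\mu_L>0$. Poisson's ratio is $\nu=\lambda_L/(2\lambda_L+2\mu_L)\in(0,1/2)$, and we put $\varkappa:=3-4\nu$. The objective is
$$J(u,g)=\tfrac12\|u-u_d\|_2^2+\tfrac\gamma2\|g-g_d\|_U^2 .$$
The hardening tensor $\mathbb H$, the yield stress $\sigma_0$ and the weight $\gamma>0$ are arbitrary. At a strictly elastic stationary point, (SSC) holds automatically, since $Q(h)=\|Eh\|_2^2+\gamma\|h\|_U^2$.

The function
$$\Delta(\beta):=\varkappa^2+1+2\varkappa\cos(3\pi\beta)-4\beta^2$$
decreases strictly on $[0,1/3]$ from $(\varkappa+1)^2$ to $(\varkappa-1)^2-4/9$. It therefore has a zero $\alpha\in(0,1/3]$ exactly when $\nu\ge1/3$, and $\alpha=1/3$ exactly when $\nu=1/3$.

**Theorem 5.1.**

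*(i) If $\nu<1/3$, then for all $u_d\in L^2$ and $g_d\in U$, quadratic growth holds at every strictly elastic stationary point.*

*(ii) If $\nu>1/3$ and $g_d=0$, there are $u_d\in L^\infty$, a strictly elastic stationary point $\bar g$, a bounded direction $h$ and $c_0>0$ such that*
$$F(\bar g+th)\le F(\bar g)-c_0\,t^{(1+\alpha)/(1-\alpha)}\quad\text{for all small }t>0.\tag{5.1}$$
*The norms $\|u_d\|_\infty$ and $\|\bar\sigma\|_\infty$ can be made arbitrarily small.*

*(iii) If $\nu=1/3$, there are bounded $u_d$ and $g_d$ for which $\bar g=0$ is stationary and (5.1) holds for some bounded $h$.*

Part (i) rests on the classical theory of corner singularities. For a vertex $x_0$ we write $\Omega_r:=\Omega\cap B(x_0,r)$.

**Proposition 5.2** ([13, 19], see also [9, 18]). *At a vertex of angle $\omega$, the singular exponents are the complex roots $\beta$ of*
$$\sin^2(\omega\beta)=\beta^2\sin^2\omega\qquad\text{if both edges are free},$$
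$$\varkappa^2+1+2\varkappa\cos(2\omega\beta)=4\beta^2\sin^2\omega\qquad\text{if exactly one edge is clamped}.$$
*Each vertical strip of finite width contains finitely many of them. Suppose that none satisfies $0<\operatorname{Re}\beta\le\beta_0$, where $\beta_0\in(0,1)$. Then, for small $R$, every $H^1$-solution $v$ of the homogeneous Lamé system in $\Omega_R$ with homogeneous conditions on the two edges satisfies*
$$\|\nabla v\|_{L^2(\Omega_r)}\le c(r/R)^{\beta_0}\|\nabla v\|_{L^2(\Omega_R)}\quad\text{for }0<r\le R.$$

*Proof of Theorem 5.1 (i).* Let $\beta=x+iy$ with $0<x\le1/3$. At a vertex with two free edges, $\omega=\pi/2$ and
$$|\sin(\pi\beta/2)|^2=\sin^2(\pi x/2)+\sinh^2(\pi y/2)>|\beta|^2.$$
So $\beta$ is not a root. At the two remaining vertices, $\omega\in\{\pi/2,3\pi/2\}$, and the imaginary part of the equation is
$$-2\varkappa\sin(2\omega x)\sinh(2\omega y)=8xy.$$
Since $0<2\omega x\le\pi$, this forces $y=0$. The real part then gives $4x^2\ge(\varkappa-1)^2>4/9$, which is impossible. Thus Proposition 5.2 applies at all vertices with some $\beta_0\in(1/3,1/2)$.

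Let $w\in V$ solve the linear elastic problem with a volume force in $L^2$ and a traction in $U$. At a vertex put $e(r):=\|\nabla w\|_{L^2(\Omega_r)}$. Let $v$ be the homogeneous solution in $\Omega_R$ that equals $w$ on the circular arc. The scaled Korn, Poincaré and trace inequalities give $\|\nabla(w-v)\|_{L^2(\Omega_R)}\le cR^{1/2}$. Therefore
$$e(r)\le c(r/R)^{\beta_0}e(R)+cR^{1/2}.$$
Campanato's iteration lemma [8, Ch. III, Lem. 2.1] yields $e(r)\le cr^{\beta_1}$ with $\beta_1\in(1/3,\beta_0)$. The standard local $W^{1,3}$-estimates in the interior and along straight edges give, after scaling,
$$\|\nabla w\|_{L^3(\Omega_{2r}\setminus\Omega_r)}\le cr^{-1/3}\big(e(4r)+r^{1/2}\big)\le cr^{\beta_1-1/3}.$$
Summing over dyadic $r$, and using the same local estimates away from the vertices, we obtain $w\in W_D^{1,3}$. This applies to $\bar w$ and to every $Eh$. The claim follows from Theorem 4.2 with $\eta=p=3$. □

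For the counterexamples we need to lift boundary data.

**Lemma 5.3.** *Let $y_0,y_1:\Gamma_N\to\mathbb R^2$ be of class $C^3$ on each closed edge and vanish, with their first derivatives, at the vertices. Then some field in $V\cap W^{2,\infty}(\Omega;\mathbb R^2)$ has trace $y_0$ and traction $y_1$ on $\Gamma_N$.*

*Proof.* Use coordinates $(s,n)$ along and normal to an edge of length $L$, and put $\ell(s):=s(L-s)$. As the acoustic tensor is invertible, the data prescribe a normal derivative $y_2$ that is a constant linear expression in $y_1$ and $y_0'$. Thus $y_2\in C^2$, $y_2=O(\ell)$ and $y_0=O(\ell^2)$.

Let $\vartheta$ be a smooth cut-off with small support that equals one near $0$. The field
$$\big(y_0(s)+ny_2(s)\big)\,\vartheta\big(n/\ell(s)\big)$$
attains the data on this edge, and its support meets the other edges only at vertices. Its derivatives of order $j\le2$ are $O(\ell^{2-j})$. We add these fields over the edges of $\Gamma_N$. □

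*Proof of Theorem 5.1 (ii) and (iii).* We identify points and vectors with complex numbers, so that $0<\arg z<3\pi/2$ in $\Omega$. Complex conjugation is denoted by a star. For holomorphic $\varphi,\psi$, the Kolosov–Muskhelishvili formulas [16] state that
$$2\mu_Lv=\varkappa\varphi-z(\varphi')^*-\psi^*$$
solves the homogeneous Lamé system. Its stress deviator has norm $\sqrt2\,|z^*\varphi''+\psi'|$. Its traction is $-i$ times the tangential derivative of $\Psi:=\varphi+z(\varphi')^*+\psi^*$.

*A family of elastic solutions:*

The polynomial $P(z):=(1-z^4)^4(1+z^4/4)^4$ has zeros of order four at the five vertices other than $0$. For $\beta>0$ and a complex number $A$, put
$$\Phi:=z^\beta P(z),\qquad\varphi:=A\Phi,\qquad\psi:=\varkappa A^*\Phi-Az\Phi'.$$
The resulting field $v=v[\beta,A]\in H^1$ satisfies
$$2\mu_Lv=\varkappa A(\Phi-\Phi^*)-A^*(z-z^*)(\Phi')^*,\qquad\Psi=A(\Phi+\varkappa\Phi^*)+A^*(z-z^*)(\Phi')^*.$$
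It vanishes on $\Gamma_D$, where $z$ and $\Phi$ are real. At the vertices other than $0$, both $v$ and its stress vanish at least to second order.

Let $\Gamma_0:=\{re^{3\pi i/2}:0<r<1\}$ be the free edge at the origin. There $z-z^*=-2z^*$, and both $v$ and $\Psi$ equal $r^\beta$ times a polynomial in $r^4$. For $\Psi$, the constant term of this polynomial is $e^{-3\pi i\beta/2}L_\beta A$, where
$$L_\beta A:=(\varkappa+e^{3\pi i\beta})A-2\beta A^*.$$
The real-linear map $L_\beta$ has determinant $|\varkappa+e^{3\pi i\beta}|^2-4\beta^2=\Delta(\beta)$.

*The descent direction:*

Choose $A_0\ne0$ with $L_\alpha A_0=0$. Let $v_0:=v[\alpha,A_0]$, and let $h$ be its traction on $\Gamma_N$. On $\Gamma_0$, $h$ equals $r^{\alpha+3}$ times a polynomial. So $h$ is bounded and is an admissible datum in Lemma 5.3. Integration by parts against Lipschitz fields gives $v_0=Eh$, since an arc of radius $r$ about the origin contributes only $O(r^\alpha)$.

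The leading part of
$$z^*\varphi''+\psi'=A_0(z^*-z)\Phi''+(\varkappa A_0^*-A_0)\Phi'$$
at the origin is homogeneous of degree $\alpha-1$. It is not identically zero, because its derivative with respect to $z^*$ is $A_0\alpha(\alpha-1)z^{\alpha-2}$. Hence $|s_h^D|\ge|z|^{\alpha-1}/c$ on a small sector with vertex $0$. By (3.3),
$$\|\pi_{th}\|_2^2\ge t^{2/(1-\alpha)}/c\quad\text{for small }t>0,\tag{5.2}$$
at every strictly elastic control $\bar g$.

*A matching traction with bounded stress:*

Let $\nu>1/3$. Since $\alpha<1/3$, we have $2\alpha=|\varkappa+e^{3\pi i\alpha}|>\varkappa-1$. Therefore
$$\Delta(\alpha+1)=\Delta(\alpha+1)+\Delta(\alpha)=2\big(\varkappa^2-(1+2\alpha)^2\big)\ne0,$$
so $L_{\alpha+1}$ is invertible. We can thus choose $A_1$ such that the traction $h_1$ of $v_1:=v[\alpha+1,A_1]$ has the same coefficient of $r^\alpha$ on $\Gamma_0$ as the trace of $v_0$. The field $v_1=Eh_1$ has bounded stress. The difference $y_0:=h_1-\tau_Nv_0$ equals $r^{\alpha+4}$ times a polynomial on $\Gamma_0$ and is admissible in Lemma 5.3.

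If $\nu=1/3$, we take $y_0:=0$ instead.

*The adjoint state and the data:*

By Lemma 5.3 there is $v_2\in V\cap W^{2,\infty}$ with trace $y_0$ and traction $-h$. Put
$$w_0:=v_0+v_2,\qquad f_0:=-\operatorname{div}\mathbb C\varepsilon(v_2)\in L^\infty.$$
The tractions cancel, so $a(w_0,v)=(f_0,v)$ for all $v\in V$. For $K>0$ define
$$\bar g:=\frac K\gamma h_1,\quad g_d:=0\quad\text{if }\nu>\tfrac13,\qquad\quad\bar g:=0,\quad g_d:=-\frac K\gamma\tau_Nw_0\quad\text{if }\nu=\tfrac13.$$
In the first case $\tau_Nw_0=h_1$, and we take $K$ so small that $\bar g$ is strictly elastic. In both cases (2.3) holds with $\bar w:=-Kw_0$ and $u_d:=E\bar g+Kf_0$. The norms $\|u_d\|_\infty$ and $\|\bar\sigma\|_\infty$ are $O(K)$.

Since $\nabla v_2$ is bounded, (3.2) and (5.2) give, for small $t$,
$$(\mathbb C\varepsilon(w_0),\pi_{th})\ge\Big(\frac\delta t-c\Big)\|\pi_{th}\|_1+\frac{k_1}t\|\pi_{th}\|_2^2\ge c_1t^{(1+\alpha)/(1-\alpha)},$$
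where $c_1>0$ does not depend on $K$. By (4.1),
$$F(\bar g+th)-F(\bar g)\le-Kc_1t^{(1+\alpha)/(1-\alpha)}+\tfrac12t^2Q(h)+o(t^2).$$
If $\nu>1/3$, the first exponent is less than $2$, and (5.1) follows. If $\nu=1/3$, it equals $2$. As $Q(h)$ does not depend on $K$, we then choose $K>Q(h)/(2c_1)$. □

**Remark 5.4.** The control $\bar g$ in (ii) is the unique global minimizer of the corresponding problem of linear elasticity, and its stress is an arbitrarily small fraction of the yield stress. It is special in that it does not excite the corner singularity. The adjoint state does excite it, and so do controls arbitrarily close to $\bar g$ in $L^\infty(\Gamma_N;\mathbb R^2)$. Checking the yield condition at the linear elastic optimum therefore does not certify even local optimality for (P).

## APPENDIX A. AUXILIARY RESULTS

The first lemma combines the usual proofs of the inequalities of Nečas and Korn.

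**Lemma A.1.** *There is a linear operator $T$, bounded from $L^r$ to $L^r$ for every $r\in(1,\infty)$, such that $\nabla Eh=T(s_h^D,m_h)$ for all $h\in U$. Here $m_h$ is a constant vector-valued function with $|m_h|\le c\|h\|_U$.*

*Proof.* Bogovskiĭ's operator $\mathcal B$ is a right inverse of the divergence. For all $r\in(1,\infty)$ it maps $L^r$-functions of mean zero boundedly into $W_0^{1,r}$, see [7, Sect. III.3]. Denote mean values by a subscript $\Omega$, and define $\mathcal N$ by
$$(\mathcal NG,\varphi):=(G,\nabla\mathcal B(\varphi-\varphi_\Omega)).$$
By duality, $\mathcal N$ is bounded on each $L^r$. If $\psi,G\in L^2$ satisfy $\nabla\psi=\operatorname{div}G$, then $\psi=\psi_\Omega+\mathcal NG$.

Since $\operatorname{div}s_h=0$, this applies to $\psi=\operatorname{tr}s_h/d$ and $G=-s_h^D$. It expresses the strain $e=\mathbb C^{-1}s_h$ of $v=Eh$ through $s_h^D$ and one mean value. We apply it again to the rotations $\psi=\frac12(\partial_jv_i-\partial_iv_j)$, which satisfy $\partial_l\psi=\partial_je_{il}-\partial_ie_{jl}$. Collect all mean values in $m_h$. The same formulas, with arbitrary $L^r$-functions in place of $s_h^D$ and $m_h$, define $T$. □

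Next we recall the Lipschitz truncation of Acerbi and Fusco [1]. The boundary condition is preserved by a pointwise Hardy inequality as in [11].

**Lemma A.2.** *Let $v\in V$, and let $M$ be the Hardy–Littlewood maximal function of $1_\Omega|\nabla v|$. For every $\Lambda>0$ there is a Lipschitz field $v_\Lambda\in V$ with*
$$|\nabla v_\Lambda|\le c\Lambda,\qquad|\nabla(v-v_\Lambda)|\le cM1_{\{M>\Lambda\}}\quad\text{a.e. in }\Omega.$$
*In particular, Lipschitz fields are dense in $W_D^{1,\eta}$ for $2\le\eta<\infty$.*

*Proof.* For $y\in\overline\Omega$ and $0<r\le\operatorname{diam}\Omega$, let $v_{y,r}$ be the mean of $v$ over $\Omega\cap B(y,r)$. This set has measure at least $r^d/c$. The scaled Poincaré and trace inequalities on a Lipschitz domain read
$$\frac1r\int_{\Omega\cap B(y,r)}|v-v_{y,r}|\,dx+\int_{\Gamma\cap B(y,r)}|v-v_{y,r}|\,ds\le c\int_{\Omega\cap B(y,cr)}|\nabla v|\,dx.$$
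Telescoping over dyadic radii gives $|v(x)-v_{y,r}|\le crM(x)$ at Lebesgue points $x$ with $|x-y|\le r$. For two Lebesgue points it follows that
$$|v(x)-v(y)|\le c|x-y|\,(M(x)+M(y)).$$
If $y\in\Gamma_D$, Gröger regularity implies that $\Gamma_D\cap B(y,r)$ has surface measure at least $r^{d-1}/c$. The trace term then gives $|v_{y,r}|\le crM(x)$ for $|x-y|\le r$. Hence $|v(x)|\le c|x-y|M(x)$.

Consider the function that equals $v$ at the Lebesgue points in $\{M\le\Lambda\}$ and $0$ on $\Gamma_D$. By the above it is $c\Lambda$-Lipschitz. Let $v_\Lambda$ be its componentwise McShane extension. Then $\nabla v_\Lambda=\nabla v$ a.e. on $\{M\le\Lambda\}$, and $|\nabla v|\le M$ a.e. This proves the estimates. Density follows because $\nabla v\in L^\eta$ implies $M\in L^\eta$. □

**Lemma A.3.** *For $v=Eh$ and $f=|s_h^D|+\|h\|_U$, the truncations satisfy*
$$\|\nabla(v-v_\Lambda)\|_2^2\le c\int_\Omega\min\{f^2,\Lambda^{-3}f^5\}\,dx.$$

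*Proof.* Split the argument of $T$ in Lemma A.1 into its restrictions to $\{f>\Lambda\}$ and $\{f\le\Lambda\}$. By the maximal theorem, $M\le M_1+M_2$ with
$$\|M_1\|_2^2\le c\int_{\{f>\Lambda\}}f^2\,dx,\qquad\|M_2\|_5^5\le c\int_{\{f\le\Lambda\}}f^5\,dx.$$
At each point, $M\le2M_1$ or $M\le2M_2$. Hence $M^2\le4M_1^2+32\Lambda^{-3}M_2^5$ on $\{M>\Lambda\}$. The claim now follows from Lemma A.2. □
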